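# The rate of Gaussian approximation of the empirical receiver operating characteristic curve on interior intervals

Claude

*Autonomous unpublished manuscript*

The empirical receiver operating characteristic (ROC) curve, or equivalently the ordinal dominance curve, is computed from independent samples of sizes $m$ and $n$. We assume that $n/m$ is bounded. Hsieh and Turnbull approximated the normalized error of the curve by a combination of two Brownian bridges. For every curve with locally bounded slope, we find the best root mean square accuracy of this approximation in the supremum norm, on interior intervals where the curve is not constant. Its order is $n^{-1/2}\log n+\omega(n^{-1/2})$, where $\omega$ is the modulus of continuity of the slope, taken over a slightly longer interval in the upper bound. The almost sure rate $o(n^{-1/2}(\log n)^2)$ stated by Hsieh and Turnbull improves to $O(n^{-1/2}\log n)$ for locally Lipschitz slopes, but can fail under their hypotheses. For arbitrary distributions and $0<\alpha<1$, some sequence of Gaussian processes attains root mean square accuracy $O(n^{-\alpha/2})$ on each interior interval if and only if the slope exists and is locally Hölder of order $\alpha$.

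*Key words and phrases.* Brownian bridge, coupling, ordinal dominance curve, P-P plot, ROC curve, strong approximation.

**1. Introduction.** Suppose a diagnostic marker has distribution function $F$ among healthy subjects and $G$ among diseased subjects. Its ability to separate the groups is summarized by the ROC curve $1-G(F^{-1}(1-t))$, or by the ordinal dominance curve (ODC) $R(t)=F(G^{-1}(t))$ of Bamber (1975). Each is obtained from the other by exchanging the groups and reflecting the axes, so we work with $R$. Independent random samples $X_1,\dots,X_m$ from $F$ and $Y_1,\dots,Y_n$ from $G$ give empirical distribution functions $F_m,G_n$ and the normalized error

$$Z_n(t)=\sqrt n\,\{F_m(G_n^{-1}(t))-R(t)\},\qquad 0<t<1.$$

When $R$ has a slope $r$, inference is usually based on replacing $Z_n$ by

$$W_n(t)=\sqrt{\lambda_n}\,B_1(R(t))+r(t)B_2(t),\qquad \lambda_n=n/m,$$

where $B_1,B_2$ are independent Brownian bridges, which may depend on $n$. For an interval $I=[a,b]$ with $0<a<b<1$, put

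$$\Delta_n(I)=\sup_{t\in I}|Z_n(t)-W_n(t)|.$$

Theorem 2.2 of Hsieh and Turnbull (1996) asserts that the bridges can be chosen to make this error $o(n^{-1/2}(\log n)^2)$ a.s. Its hypotheses are that $F$ and $G$ have continuous densities, that $r$ is locally bounded and that $\lambda_n$ has a positive limit, which is used in place of $\lambda_n$. The theorem is attributed there to the one-sample approximations of empirical and quantile processes, with details left to a technical report that we have not seen.

Brownian approximation of the same process, under the name P-P plot process, was studied by Aly, Csörgő and Horváth (1987) and by Beirlant and Deheuvels (1990). Gu and Ghosal (2008) and Bertail, Clémençon and Vayatis (2008) use strong approximations to analyze resampling of ROC curves. Recently Beare and Kaji (2026) showed that the process converges in distribution in $L^1[0,1]$ exactly when $R$ is absolutely continuous. We know of no earlier determination of the best uniform rate for a general curve.

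There are two difficulties in passing from one sample to two. First, the bridge that approximates the $X$ sample is evaluated at a random time. Replacing that time by its limit produces an error of order $n^{-1/4}$, apart from logarithms, so a different bridge must be constructed. Second, $R$ has to be linearized, and the cost of this depends on

$$\omega_I(h)=\sup\{|r(s)-r(t)|:s,t\in I,\ |s-t|\le h\}.$$

We show that the first cost can be reduced to the level of the other errors, even where $r$ vanishes, and that the second is unavoidable. Suppose that $n/m$ is bounded, $r$ is locally bounded and $R(a)<R(b)$. Then, for large $n$,

$$c\Big\{\frac{\log n}{\sqrt n}+\omega_I(n^{-1/2})\Big\}\le\inf\,\big(E\Delta_n(I)^2\big)^{1/2}\le C\Big\{\frac{\log n}{\sqrt n}+\omega_{I'}(n^{-1/2})\Big\}.\tag{1}$$

The infimum is over all joint constructions of the samples and the bridges, and $I'\subset(0,1)$ is any compact interval containing $I$ in its interior. We do not treat the endpoints $0$ and $1$.

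In Section 2 we prove the upper bound, with an exponential inequality and an almost sure version. Section 3 contains the lower bound and a converse theorem for arbitrary $F,G$ and arbitrary Gaussian approximants. In Section 4 we show that the almost sure bound is sharp over Hölder classes of order less than 1, and that the hypotheses of Hsieh and Turnbull guarantee no rate at all.

**2. Strong approximation of the empirical ODC curve.** Throughout, $n\ge2$ and $m=m(n)$ satisfies $\lambda_n\le\Lambda$ for a fixed $\Lambda$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $c,C$ for positive constants that may change from line to line. We set $R=0$ on $(-\infty,0]$ and $R=1$ on $[1,\infty)$. Local boundedness of the slope means the following.

(S) There is a Borel function $r\ge0$, bounded on compact subsets of $(0,1)$, with $R(t)-R(s)=\int_s^t r$ for $0<s<t<1$.

We may take $X_i=F^{-1}(U_i)$ and $Y_j=G^{-1}(V_j)$ with independent uniform variables $U_i,V_j$. Let $\alpha_m$ be the empirical process of the $U_i$, and let $\hat V_n$ and $Q_n$ be the empirical distribution and quantile functions of the $V_j$. For all $F$ and $G$,

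$$Z_n=A+D,\qquad A(t)=\sqrt{\lambda_n}\,\alpha_m(R(Q_n(t))),\qquad D(t)=\sqrt n\,\{R(Q_n(t))-R(t)\}.\tag{2}$$

Put $\delta=\sup_t|Q_n(t)-t|=\sup_t|\hat V_n(t)-t|$, so that $\delta\ge1/(2n)$. The Dvoretzky–Kiefer–Wolfowitz inequality [Massart (1990)] gives

$$P\{\delta>\sqrt{x/n}\}\le2e^{-2x}.\tag{3}$$

We also use the theorems of Komlós, Major and Tusnády (1975) and Csörgő and Révész (1978), in the form given in Csörgő and Horváth [(1993), Chapter 3]. The $U_i$ can be coupled with a Brownian bridge $B$, and the $V_j$ with a Brownian bridge $B_2$, so that for every $x\ge1$, with probability at least $1-Ce^{-x}$,

$$\sup_t|\alpha_m(t)-B(t)|\le C\frac{\log m+x}{\sqrt m},\qquad \sup_t|\sqrt n(Q_n(t)-t)-B_2(t)|\le C\frac{\log n+x}{\sqrt n}.\tag{4}$$

Let $v_1<\dots<v_n$ be the ordered $V_j$, with $v_0=0$ and $v_{n+1}=1$, and let $t_k=k/(n+1)$. Then $|v_k-t_k|\le\delta$. If $k=\lceil nt\rceil$, then $Q_n(t)=v_k$ and $|t-t_k|\le1/n$.

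2.1. *Changing the time scale of a Brownian motion.* We couple a Brownian motion observed at the times $R(v_k)$ with another observed at the times $R(t_k)$. The dyadic scheme follows the Lévy–Ciesielski construction and that of Komlós, Major and Tusnády. The bases are the unbalanced Haar bases of Girardi and Sweldens (1997).

Split $\{1,\dots,n+1\}$ into two blocks of consecutive integers, as equal in size as possible, and repeat until only singletons remain. Let $\Pi_k$ be the partition consisting of $\{k\}$ and the blocks split off on the way to $\{k\}$. It has at most $C\log n$ blocks.

LEMMA 2.1. *To each finite measure $\mu$ on $\{1,\dots,n+1\}$ one can attach vectors $c_k(\mu)\in\mathbb R^{n+1}$, $1\le k\le n+1$, such that $\langle c_k(\mu),c_l(\mu)\rangle=\mu\{1,\dots,k\wedge l\}$, the vector $c_{n+1}(\mu)$ depends only on the total mass, and*

$$|c_k(\mu)-c_k(\nu)|^2\le109\sum_{J\in\Pi_k}\big(\sqrt{\mu(J)}-\sqrt{\nu(J)}\big)^2.$$

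PROOF. Suppose first that all point masses are positive. For each block that is split, take the function of mean zero and norm one in $L^2(\mu)$ that is a positive constant on the left half, a negative constant on the right half and zero elsewhere. With the normalized positive constant, these form an orthonormal basis. Let $c_k(\mu)$ be the coefficient vector of the indicator of $\{1,\dots,k\}$. The first two assertions follow.

List $\Pi_k$ as $J_1,\dots,J_d$ in the order of splitting, with $J_d=\{k\}$. Let $\iota_j\in\{0,1\}$ be the value of the indicator on $J_j$, and put

$$p_j=\mu(J_j),\qquad P_j=\sum_{i\ge j}p_i,\qquad \bar\iota_j=P_j^{-1}\sum_{i\ge j}p_i\iota_i,\qquad q_j=p_jP_{j+1}/P_j.$$

Up to signs that do not depend on $\mu$, the only coordinates of $c_k(\mu)$ that can be nonzero are

$$s_0=\bar\iota_1\sqrt{P_1},\qquad s_j=\sqrt{q_j}\,(\iota_j-\bar\iota_{j+1}),\quad 1\le j<d.$$

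Move $z=(\sqrt{p_j})$ linearly, in unit time, to the corresponding vector for $\nu$, and denote time derivatives by dots. Put $u_j=|\dot z_j|/z_j$ and $\bar u_j=P_j^{-1}\sum_{i\ge j}p_iu_i$. Then

$$\sum_jp_ju_j^2=|\dot z|^2,\qquad |\dot P_j|\le2P_j\bar u_j,\qquad |\dot{\bar\iota}_j|\le2\bar u_j,\qquad \bar u_j\le u_j+\bar u_{j+1}.$$

Consequently

$$|\dot s_0|\le3\sqrt{P_1}\,\bar u_1\le3|\dot z|,\qquad |\dot s_j|\le\sqrt{q_j}\,(2u_j+4\bar u_{j+1}).$$

Let $u(y)=u_j$ on $(P_{j+1},P_j]$, where $P_{d+1}=0$. By Hardy's inequality,

$$\sum_{j<d}q_j\bar u_{j+1}^2=\sum_{j<d}\Big(\int_0^{P_{j+1}}u\Big)^2\int_{P_{j+1}}^{P_j}\frac{dy}{y^2}\le\int_0^{P_1}\Big(\frac1y\int_0^yu\Big)^2dy\le4|\dot z|^2.$$

Since $q_j\le p_j$, we obtain $\sum_{j\ge0}\dot s_j^2\le(9+100)|\dot z|^2$, and integration gives the inequality.

In particular, $c_k$ is a Lipschitz function of the square roots of the point masses. It therefore extends by continuity to all $\mu$, with the same properties. □

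For a block $J=\{i+1,\dots,j\}$, write $v(J)=v_j-v_i$ and $t(J)=t_j-t_i$. Define

$$H_k^2=\sum_{J\in\Pi_k}\big(\sqrt{v(J)}-\sqrt{t(J)}\big)^2,\qquad H=\max_kH_k.$$

In the next lemma the $v_k$ are fixed. To allow the slope to vanish, we write it as a sum of localized squares, in the spirit of Fefferman and Phong (1978), and couple the pieces independently.

LEMMA 2.2. *Let $p:[0,1]\to[0,M]$ be a Borel function and $\eta>0$. Suppose $|p(s)-p(t)|\le\eta$ whenever $|s-t|\le\delta$. There is a centered Gaussian vector $(S_k,\tilde S_k)_{1\le k\le n+1}$ with $S_{n+1}=\tilde S_{n+1}$,*

$$ES_kS_l=\int_0^{v_k\wedge v_l}p,\qquad E\tilde S_k\tilde S_l=\int_0^{t_k\wedge t_l}p,$$

*and, for an absolute constant $C$,*

$$E(S_k-\tilde S_k)^2\le C(MH^2+\delta\eta).\tag{5}$$

PROOF. Consider first a single bounded density $g^2$. Apply Lemma 2.1 to the measures $\mu\{k\}=\int_{v_{k-1}}^{v_k}g^2$ and $\nu\{k\}=\int_{t_{k-1}}^{t_k}g^2$, and take the inner products of $c_k(\mu)$ and $c_k(\nu)$ with one standard normal vector. This gives variables $S_k^g,\tilde S_k^g$ with the required covariances for the density $g^2$, and with equal last coordinates.

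Let $T_k$ map $[t_i,t_j]$ linearly and increasingly onto $[v_i,v_j]$ for each block $\{i+1,\dots,j\}\in\Pi_k$. Then $|T_k(s)-s|\le\delta$ and $\int_0^1(\sqrt{T_k'}-1)^2=H_k^2$. A change of variables and the triangle inequality in each $L^2[t_i,t_j]$ give

$$E(S_k^g-\tilde S_k^g)^2\le109\int_0^1\big((g\circ T_k)\sqrt{T_k'}-g\big)^2\le218\Big\{H^2\sup g^2+\int_0^1(g\circ T_k-g)^2\Big\}.\tag{6}$$

Moreover, $S_k^g=\tilde S_k^g$ if $g$ vanishes outside an interval that misses the segment joining $t_k$ and $v_k$. Indeed, in that case both variables are zero or both equal the last coordinate.

We now decompose $p$. Let $\psi(y)=\cos(\pi y/2)$ for $|y|\le1$ and $\psi(y)=0$ otherwise, so that $\sum_{i\in\mathbb Z}\psi(y-i)^2=1$. For integers $i$ and $j\ge4$, put $w_j=2^{j-4}\delta$ and

$$g_{ij}(s)=\sqrt{p(s)}\;\psi\big(\log_2(p(s)/\eta)-j\big)\,\psi(s/w_j-i),$$

with $g_{ij}=0$ where $p=0$. Only finitely many of these functions are nonzero, and $p_0=p-\sum g_{ij}^2$ satisfies $0\le p_0\le16\eta$.

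The function $y\mapsto\sqrt y\,\psi(\log_2(y/\eta)-j)$ is bounded by $C(2^j\eta)^{1/2}$ and has Lipschitz constant at most $C(2^j\eta)^{-1/2}$. Hence $|g_{ij}\circ T_k-g_{ij}|\le C(2^{-j}\eta)^{1/2}$. This difference vanishes outside an interval of length $4w_j$. For $g=g_{ij}$, the right side of (6) is therefore at most $C(MH^2+\delta\eta)$.

Fix $k$. The pair $(i,j)$ contributes an error only if $g_{ij}\not\equiv0$ and $[(i-1)w_j,(i+1)w_j]$ meets the segment joining $t_k$ and $v_k$. There is then a point $s$ with

$$2^{j-1}\eta<p(s)<2^{j+1}\eta,\qquad |s-t_k|\le(2^{j-3}+1)\delta.$$

Thus $|p(s)-p(t_k)|\le2^{j-2}\eta$, and $1/4\le p(t_k)/(2^j\eta)\le9/4$. This leaves at most four values of $j$, each with at most four values of $i$.

For $p_0$, evaluate one Brownian motion at the times $\int_0^{v_k}p_0$ and $\int_0^{t_k}p_0$. The difference has variance at most $16\eta\delta$. Adding independent versions of these couplings, one for $p_0$ and one for each $g_{ij}^2$, proves the lemma. □

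LEMMA 2.3. *For $x\ge0$, $P\{nH^2>C(\log n+x)\}\le e^{-x}$.*

PROOF. The vector $(v(J))_{J\in\Pi_k}$ is distributed as $(\Gamma_J/\sum_{J'}\Gamma_{J'})$, where the $\Gamma_J$ are independent gamma variables with shapes $|J|$. The inequality $\big|y/|y|-z/|z|\big|\le2|y-z|/|z|$ for nonzero vectors gives, in this representation,

$$(n+1)H_k^2\le4\sum_{J\in\Pi_k}\big(\sqrt{\Gamma_J}-\sqrt{|J|}\big)^2.$$

Since $u-1-\log u\ge(\sqrt u-1)^2$, the Chernoff bound shows that each square in the sum exceeds $y$ with probability at most $2e^{-y}$. Hence $E\exp\{(n+1)H_k^2/8\}\le3^{|\Pi_k|}\le n^C$. Now use Markov's inequality and sum over $k$. □

2.2. *The approximation theorem.* For $n\ge3$, write $\gamma_n=(\log\log n)^{1/2}$.

THEOREM 2.4. *Assume* (S). *Let $I=[a,b]$ and $I'=[a-\kappa,b+\kappa]\subset(0,1)$, with $\kappa>0$. The samples and independent bridges $B_1,B_2$ can be constructed so that, for all $x\ge1$,*

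$$P\Big\{\Delta_n(I)>C\Big(\frac{\log n+x}{\sqrt n}+\sqrt x\,\omega_{I'}\big(\sqrt{x/n}\big)\Big)\Big\}\le Ce^{-x},\tag{7}$$

*where $C$ depends only on $\Lambda$, $\kappa$ and an upper bound for $r$ on $I'$. The upper bound in* (1) *holds for this construction. Moreover, the samples can be taken as initial segments of two fixed sequences, with*

$$\Delta_n(I)=O\big(n^{-1/2}\log n+\gamma_n\,\omega_{I'}(\gamma_n/\sqrt n)\big)\quad a.s.\tag{8}$$

PROOF. Write $\omega=\omega_{I'}$, $M=1+\sup_{I'}r$ and $L=\log n+x$. Let $p$ be the product of $r$ and the trapezoidal function that equals 1 on $I''=[a-\kappa/2,b+\kappa/2]$ and 0 outside $I'$. Apply Lemma 2.2 with $\eta=\omega(\delta)+2M\delta/\kappa$.

The function $R_0(t)=R(t)-\int_0^tp$ is nonnegative, nondecreasing and constant on $I''$. Take one more independent Brownian motion, and add its values at $R_0(v_k)$ and $R_0(t_k)$ to $S_k$ and $\tilde S_k$, respectively. The covariances become $R(v_k\wedge v_l)$ and $R(t_k\wedge t_l)$. The last coordinates still agree, and (5) still holds when $t_k,v_k\in I''$. The resulting joint Gaussian law depends measurably on $V=(V_1,\dots,V_n)$.

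Now take the two couplings in (4) and a standard normal variable $\zeta$, all three independent. Then $S(s)=B(s)+s\zeta$ is a Brownian motion independent of $(V,B_2)$. Given $(V,B_2)$, the vector $(S(R(v_k)))$ has the law of $(S_k)$. Using further independent randomness, draw $(\tilde S_k)$ from its conditional law given this vector. Interpolate by independent Brownian bridges to obtain a process $\tilde S$ on $[0,1]$ with $\tilde S(0)=0$ and $\tilde S(R(t_k))=\tilde S_k$.

Conditionally on $(V,B_2)$, the process $\tilde S$ is a standard Brownian motion, and $\tilde S(1)=\zeta$. Thus $B_1(s)=\tilde S(s)-s\zeta$ is a Brownian bridge independent of $B_2$. We claim that, with probability at least $1-Ce^{-x}$,

$$\Delta_n(I)\le C\{L/\sqrt n+\sqrt n\,\delta\,\omega(\delta)\}.\tag{9}$$

If $x>\kappa^2n/36$, this follows from $|Z_n|\le\sqrt n$ and $P\{\sup_I|W_n|>C\sqrt x\}\le Ce^{-x}$. Otherwise, by (3), we may work on the event $\delta\le\sqrt{x/n}\le\kappa/6$. For $t\in I$ and $k=\lceil nt\rceil$ we then have $t_k,v_k\in I''$, and

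$$\begin{aligned}Z_n(t)-W_n(t)={}&\sqrt{\lambda_n}\,(\alpha_m-B)(R(v_k))+r(t)\{\sqrt n(v_k-t)-B_2(t)\}\\&+\sqrt{\lambda_n}\,(S_k-\tilde S_k)+\sqrt{\lambda_n}\,\{\tilde S(R(t_k))-\tilde S(R(t))\}\\&-\sqrt{\lambda_n}\,\zeta\{R(v_k)-R(t)\}+\sqrt n\,\{R(v_k)-R(t)-r(t)(v_k-t)\}.\end{aligned}$$

Outside an event of probability $Ce^{-x}$, the following bounds hold uniformly in $t$.

1. The first two terms are at most $CL/\sqrt n$, by (4) and $m\ge n/\Lambda$.
2. By (5) and Lemma 2.3, the third term has conditional variance at most $C\{L/n+\delta\omega(\delta)\}$ given $V$. A union bound over $k$ bounds the term by $C\{L^2/n+L\delta\omega(\delta)\}^{1/2}$, which is at most the right side of (9).
3. The fourth term is at most $C\sqrt{L/n}$, by $|R(t)-R(t_k)|\le M/n$, the reflection principle and a union bound over $k$.
4. The fifth term is at most $C\sqrt x\,\delta\le Cx/\sqrt n$, and the last is at most $\sqrt n\,\delta\omega(\delta)$.

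This proves (9), and (7) follows from (3). Subadditivity of $\omega$ gives $\sqrt x\,\omega(\sqrt{x/n})\le2x\,\omega(n^{-1/2})$, so integrating (7) yields the upper bound in (1).

Finally, start from two infinite uniform sequences and, for each $n$, draw the bridges from their conditional law given the initial segments. Apply (9) with $x=2\log n$ and the Borel–Cantelli lemma. Since $\delta=O(\gamma_n/\sqrt n)$ a.s. [Chung (1949)], we obtain (8). □

REMARK. If $r$ is locally Lipschitz, as it is for every binormal curve, (8) gives $\Delta_n(I)=O(n^{-1/2}\log n)$ a.s. Replacing $\lambda_n$ by a limit $\lambda$ adds at most $|\sqrt{\lambda_n}-\sqrt\lambda|\sup|B_1|$ to the error.

**3. Lower bounds in mean square.** The moments of $Z_n$ do not depend on the coupling. We show that its second moments determine a smoothed slope of $R$, and that its third cumulants determine a smoothed curvature. Since third cumulants vanish for Gaussian processes, a good approximation forces this curvature to be small. Gaussian processes below are jointly measurable and may have any mean and covariance.

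3.1. *Second and third moments.* Here $F$ and $G$ are arbitrary, except that $R$ is not constant on $(a,b)$. Constants may depend on the curve, $I$ and $\Lambda$.

Fix a smooth $\chi\ge0$ supported in $I$, with $\int\chi\,dt=1$ and $\int\chi\,dR>0$. Write $\bar f=\int\chi f\,dt$ and $K(s,t)=s\wedge t-st$, and put

$$e(t)=\int\chi(s)K(s,t)\,dR(s),\qquad \vartheta(t)=\int\chi(s)K(R(s),R(t))\,ds.$$

The function $e$ is bounded away from zero on $I$. With $N$ standard normal and $h=n^{-1/2}$, define

$$R_\sigma(t)=ER(t+\sigma N),\qquad \sigma_n(t)=h\sqrt{t(1-t)},\qquad \mu_n(t)=1+h^{-1}\|R(t+\sigma_n(t)N)-R(t)\|_4.$$

Primes on $R_\sigma$ denote derivatives in $t$ with $\sigma$ fixed.

LEMMA 3.1. *Uniformly in $t\in I$, with $\sigma=\sigma_n(t)$ and $\mu=\mu_n(t)$, we have $\|Z_n(t)\|_4=O(\mu)$, $\|\bar Z_n\|_4=O(1)$ and*

$$EZ_n(t)\bar Z_n=\lambda_n\vartheta(t)+e(t)R_\sigma'(t)+O(h\mu),\tag{10}$$

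$$\operatorname{cum}(Z_n(t),\bar Z_n,\bar Z_n)=e(t)^2\,hR_\sigma''(t)+O(h\mu).\tag{11}$$

PROOF. Put $k=\lceil nt\rceil$ and $\xi=(v_k-t)/h$, so that $D(t)=h^{-1}\{R(t+h\xi)-R(t)\}$. Apply Stirling's formula and a Taylor expansion to the beta density of $v_k$. For $|z|\le n^{1/6}$, the density of $\xi$ at $z$ is that of $\sqrt{t(1-t)}\,N$ multiplied by $\exp\{O(h(1+|z|^3))\}$. By (3), the remaining values have probability smaller than any power of $n$.

Hence $\|D(t)\|_4=O(\mu)$. Also, replacing $\xi$ by the normal variable changes $ED(t)\xi$ and $\operatorname{cov}(D(t),\xi^2)$ by $O(h\mu)$. Differentiating the normal density, we find

$$ED(t)\xi=t(1-t)R_\sigma'(t)+O(h\mu),\qquad \operatorname{cov}(D(t),\xi^2)=t^2(1-t)^2hR_\sigma''(t)+O(h\mu).\tag{12}$$

Let $\chi_1(t)=\int_0^t\chi$. Since $s<Q_n(t)$ exactly when $\hat V_n(s)<t$, Fubini's theorem and Taylor's formula give, almost surely,

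$$\bar D=-\sqrt n\int\{\chi_1(\hat V_n(s))-\chi_1(s)\}\,dR(s)=\ell+O(\sqrt n\,\delta^2),\tag{13}$$

where

$$\ell=h\sum_{j=1}^ny(V_j),\qquad y(v)=\int\chi(s)\{s-1(v\le s)\}\,dR(s).$$

The function $y$ is bounded and has mean zero. By (3), the remainder in (13) is $O(h)$ in every $L^p$. Monotonicity of $R$ also gives $\int_0^1|D|\le2\sqrt n\,\delta$.

Given $V$, the process $A$ in (2) is a normalized sum of $m$ independent, bounded, centered terms. Its conditional fourth moments are bounded, its conditional mixed third moments are $O(h)$, and

$$E[A(s)A(t)\mid V]=\lambda_nK(R(s),R(t))+O(h|D(s)|+h|D(t)|).$$

The two norm bounds follow. Replace $\bar Z_n$ by the centered variable $\bar A+\ell$, expand and condition on $V$. This gives

$$EZ_n(t)\bar Z_n=\lambda_n\vartheta(t)+ED(t)\ell+O(h\mu),\qquad \operatorname{cum}(Z_n(t),\bar Z_n,\bar Z_n)=\operatorname{cov}(D(t),\ell^2)+O(h\mu).$$

In the second formula, the terms linear in $A$ vanish. The other discarded terms are $EA(t)\bar A^2$, $2EA(t)\bar A\ell$ and $\operatorname{cov}(D(t),\bar A^2)$, each of which is $O(h\mu)$.

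Given $v_k=v$, the other observations form independent uniform samples of sizes $k-1$ on $(0,v)$ and $n-k$ on $(v,1)$. The means of $y$ on these intervals are $-e(v)/v$ and $e(v)/(1-v)$. These means, and the corresponding variances, are bounded and locally Lipschitz in $v$. With $e_1(t)=e(t)/\{t(1-t)\}$, it follows that

$$E[\ell\mid\xi]=e_1(t)\xi+O(h(1+\xi^2)),\qquad E[\ell^2\mid\xi]=e_1(t)^2\xi^2+e_2(t)+O(h(1+|\xi|^3)),$$

where $e_2(t)$ is not random. Combining these formulas with (12) proves (10) and (11). □

Suppose that $\Gamma$ is a Gaussian process with $\sup_{t\in I}\|Z_n(t)-\Gamma(t)\|_2\le d\le1$. Then $\|\bar Z_n-\bar\Gamma\|_2\le d$. As the $L^4$ norm of a Gaussian variable is at most twice its $L^2$ norm, $\|\Gamma(t)\|_4=O(\mu_n(t))$ and $\|\bar\Gamma\|_4=O(1)$. By Hölder's inequality, the cumulant in (11) differs from its value for $\Gamma$, which is zero, by $O(d\mu_n(t))$. Thus, for large $n$,

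$$h\,|R''_{\sigma_n(t)}(t)|\le C(d+h)\,\mu_n(t),\qquad t\in I.\tag{14}$$

3.2. *Curves with locally bounded slope.* The next theorem completes the proof of (1).

THEOREM 3.2. *Assume* (S) *and $R(a)<R(b)$. There is a $c>0$ such that the following hold for all large $n$, on any probability space carrying the samples.*

(i) *Every Gaussian process $\Gamma$ satisfies $E\sup_I|Z_n-\Gamma|\ge c\,n^{-1/2}\log n$.*

(ii) *Every pair of independent bridges satisfies $\|\Delta_n(I)\|_2\ge c\{n^{-1/2}\log n+\omega_I(n^{-1/2})\}$.*

PROOF. For (i) we combine the familiar largest gap argument with the symmetry of Gaussian laws. For $t_k,t_{k+1}\in I$, put

$$J_k=\sqrt n\,\{F_m(G_n^{-1}(t_{k+1}))-F_m(G_n^{-1}(t_k))\}\ge0.$$

Then $E[J_k\mid V]=\sqrt n\{R(v_{k+1})-R(v_k)\}$. By (S) and (3), $\max_kEJ_k=O(h)$.

Choose a compact subinterval of $(a,b)$ on which $R$ is not constant. Divide it into equal cells of length $w$, where $\log n/(4n)\le w\le\log n/(2n)$. Since $r$ is bounded there, at least $c/w$ cells carry an increment of $R$ of at least $cw$. The number of these cells containing no $V_j$ has mean at least $(c/w)(1-w)^n\to\infty$. Its variance is at most its mean, because the indicators are negatively correlated.

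With probability tending to 1, therefore, such a cell lies between $v_k$ and $v_{k+1}$ for some $k$, and by (3) we have $t_k,t_{k+1}\in I$. Jensen's inequality gives $E\max_kJ_k\ge ch\log n$. Hence, for large $n$,

$$E\max_k(J_k-EJ_k)-E\max_k(EJ_k-J_k)\ge ch\log n.$$

The variables $J_k-EJ_k$ are the centered increments of $Z_n$. If we replace them by the centered increments of $\Gamma$, the left side becomes zero by symmetry. The replacement changes it by at most $8E\sup_I|Z_n-\Gamma|$, which proves (i).

For (ii), put $d=\|\Delta_n(I)\|_2$. As $\omega_I$ is bounded, we may assume $d\le1$. By (S), $|R(s)-R(t)|\le C|s-t|$ for $t\in I$ and all real $s$. Hence $\mu_n(t)=O(1)$ and $R_\sigma'''(t)=O(\sigma^{-2})$, uniformly on $I$.

Let $r_n(t)=R'_{\sigma_n(t)}(t)$. Direct calculation gives $EW_n(t)\bar W_n=\lambda_n\vartheta(t)+e(t)r(t)$. Comparing this with (10) by the Cauchy–Schwarz inequality, we get

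$$\sup_I|r-r_n|\le C(d+h).$$

The heat equation $\partial_\sigma R_\sigma=\sigma R_\sigma''$ and the bound $\sigma_n'(t)=O(h)$ show that $r_n'(t)=R''_{\sigma_n(t)}(t)+O(1)$. By (14), $h\sup_I|r_n'|\le C(d+h)$. Therefore

$$\omega_I(h)\le2\sup_I|r-r_n|+h\sup_I|r_n'|\le C(d+h).$$

Since $d\ge ch\log n$ by (i), assertion (ii) follows. □

REMARK. For a curve satisfying (S) that is not constant on $(0,1)$, (1) shows when the rate $o(n^{-1/2}(\log n)^2)$ is attainable in root mean square on every $I$. This happens if and only if $\omega_I(h)=o(h\log^2(1/h))$ for every $I$.

3.3. *Arbitrary distributions.* One might hope to accommodate a rough curve by changing the mean or covariance of the approximating process. The following converse limits what this can achieve. Its proof uses the classical device of reading smoothness from the heat semigroup; see Taibleson (1964).

THEOREM 3.3. *Let $F$ and $G$ be arbitrary. Suppose that, near zero, $\varepsilon(h)$ is positive and nondecreasing, $\varepsilon(h)/h$ is nonincreasing and $\varepsilon^*(h)=\int_0^h\varepsilon(s)s^{-1}ds<\infty$. Suppose also that there are Gaussian processes $\Gamma_n$ with*

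$$\sup_{t\in I}\|Z_n(t)-\Gamma_n(t)\|_2=O(\varepsilon(n^{-1/2})).$$

*Then $R$ is continuously differentiable on $(a,b)$, and its derivative satisfies $\omega_J(h)=O(\varepsilon^*(h))$ for every compact interval $J\subset(a,b)$.*

PROOF. We may assume that $R$ is not constant on $(a,b)$. Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density, so that $R_\sigma'(t)=\int\phi_\sigma(t-s)\,dR(s)\le1/\sigma$. Put

$$\theta(t)=(t-a)\wedge(b-t),\qquad \Theta(\sigma)=1+\sup_{t\in I}\theta(t)^2R_\sigma'(t).$$

We first show that $\Theta$ is bounded on $(0,\sigma_0]$, for a small fixed $\sigma_0$.

Let $\sigma\le\sigma_0$ and $\theta=\theta(t)\ge\sqrt\sigma/2$. Take $n=\lceil t(1-t)/\sigma^2\rceil$, so that $\sigma_n(t)=\sigma+O(\sigma^3)$. Since $R(s+\sigma)-R(s)\le C\sigma R_\sigma'(s)$ for all $s$,

$$|R(t+z)-R(t)|\le C(\sigma+|z|)\,\theta^{-2}\Theta(\sigma),\qquad |z|\le\theta/2.$$

Also $P\{|\sigma_n(t)N|>\theta/2\}\le2e^{-c/\sigma}$. Thus $\mu_n(t)\le C\theta^{-2}\Theta(\sigma)$. Because $|\partial_\sigma R_\sigma''|\le C\sigma^{-3}$, inequality (14) now gives

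$$|R_\sigma''(t)|\le C\,\frac{\varepsilon(\sigma)}{\sigma}\,\theta(t)^{-2}\Theta(\sigma)\qquad\text{if }\theta(t)\ge\sqrt\sigma/2.\tag{15}$$

With $\tau=\sigma/\sqrt2$, we have $\partial_\sigma R_\sigma'=\sigma\,R_\tau''*\phi_\tau'$. Moreover $\Theta(\tau)\le\sqrt2\,\Theta(\sigma)$, since $\phi_\tau\le\sqrt2\,\phi_\sigma$. In the convolution, use (15) within distance $\theta(t)/2$ of $t$, and use $|R_\tau''|\le C\tau^{-2}$ elsewhere. This gives

$$|\partial_\sigma R_\sigma'(t)|\le C\,\frac{\varepsilon(\sigma)}{\sigma}\,\theta(t)^{-2}\Theta(\sigma)\qquad\text{if }\theta(t)\ge\sqrt\sigma.\tag{16}$$

For $\sigma\ge\sigma_0\wedge\theta(t)^2$ we have $\theta(t)^2R_\sigma'(t)\le1/\sigma_0$. Integrating (16) downward from that scale, we obtain

$$\Theta(\sigma)\le C+C\int_\sigma^{\sigma_0}\Theta(s)\,\frac{\varepsilon(s)}s\,ds.$$

By Gronwall's inequality, $\Theta$ is bounded.

It follows from (16) that $R_\sigma'$ converges uniformly on $J$ to a continuous function $r$, with error $O(\varepsilon^*(\sigma))$. Thus $R(t)-R(s)=\int_s^tr$ at continuity points of $R$ in $(a,b)$, and hence throughout $(a,b)$ by monotonicity. Finally, by (15) and $\varepsilon\le\varepsilon^*$,

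$$\omega_J(h)\le2\sup_J|r-R_h'|+h\sup_J|R_h''|=O(\varepsilon^*(h)).\qquad\square$$

COROLLARY 3.4. *Let $F$ and $G$ be arbitrary. Let $\varepsilon(h)=h^\alpha$ with $0<\alpha<1$, or $\varepsilon(h)=h\log^\beta(1/h)$ with $\beta\ge1$. The following are equivalent.*

(a) *For every $I$, some Gaussian processes $\Gamma_n$ satisfy $\|\sup_I|Z_n-\Gamma_n|\,\|_2=O(\varepsilon(n^{-1/2}))$.*

(b) *$R$ is continuously differentiable on $(0,1)$, and $\omega_I(h)=O(\varepsilon(h))$ for every $I$.*

(c) *Condition* (S) *holds and, for every $I$, some independent bridges satisfy $\|\Delta_n(I)\|_2=O(\varepsilon(n^{-1/2}))$.*

PROOF. Here $\varepsilon^*=O(\varepsilon)$, so (a) implies (b) by Theorem 3.3. Theorem 2.4 shows that (b) implies (c), and (c) is a special case of (a). □

**4. The almost sure rate.** The lower bounds of Section 3 concern moments, and do not by themselves exclude a faster almost sure rate. We now exclude it for suitably chosen curves. The samples are initial segments of two independent i.i.d. sequences.

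THEOREM 4.1. *Let $\omega$ be continuous, increasing and concave on $[0,1]$, with $\omega(0)=0$ and $\omega(h)/(h\log(1/h))\to\infty$ as $h\to0$. There are $F$ and $G$ with positive continuous densities, for which $1/2\le r\le3/2$ and $|r(s)-r(t)|\le C\omega(|s-t|)$, with the following property. For every $I$ and every choice of the bridges,*

$$\limsup_{n\to\infty}\frac{\Delta_n(I)}{\omega(n^{-1/2})}=\infty\quad a.s.,$$

*and this ratio does not tend to zero in probability. If $\omega(h)=h^\alpha$ with $0<\alpha<1$, then $F$ and $G$ can be chosen so that, in addition,*

$$\limsup_{n\to\infty}\frac{\Delta_n(I)}{n^{-\alpha/2}(\log\log n)^{(1+\alpha)/2}}>0\quad a.s.$$

PROOF. Choose positive integers $N_k$ such that $\rho_k=\omega(1/N_k)$ satisfies

$$\rho_1\le1/4,\qquad \rho_{k+1}\le\rho_k/2,\qquad \rho_{k+1}N_{k+1}\ge(k+1)\rho_kN_k.$$

In particular $N_{k+1}\ge4N_k$. With $\Phi$ the standard normal distribution function, put

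$$r(t)=1+\sum_{k\ge1}\rho_k\cos(2\pi N_kt),\qquad R(t)=\int_0^tr,\qquad G=\Phi,\qquad F=R\circ\Phi.$$

If $1/N_{k+1}\le|s-t|\le1/N_k$, concavity of $\omega$ gives

$$|r(s)-r(t)|\le4\pi\rho_kN_k|s-t|+4\rho_{k+1}\le C\omega(|s-t|).$$

Thus $F$, $G$ and $r$ have the stated regularity.

Let $R^{(k)}$ be the curve obtained by keeping only the terms of index less than $k$. Its slope has Lipschitz constant at most $4\pi\rho_kN_k/k$, and $\sup|R-R^{(k)}|\le\rho_k/N_k$. Fix $0<\epsilon<1$ and, for $k\ge2$, put

$$\beta_k=(\log k)^{1/2},\qquad n=n_k=\lceil(\epsilon N_k\beta_k)^2\rceil.$$

Then $n^{-1/2}\log n=o(\rho_k)$, by the assumption on $\omega$. By (3), almost surely $\delta\le\beta_k/\sqrt n$ for all large $k$.

Let $Z^{(k)}$ be the process (2) formed from $R^{(k)}$ and the same uniform variables. On an enlarged space, let $W^{(k)}$ be its approximation from Theorem 2.4, with second bridge $B_2^{(k)}$. By (9) with $x=2\log n$,

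$$\sup_I|Z^{(k)}-W^{(k)}|=o(\rho_k\beta_k)\quad\text{a.s.}$$

By (4) and the reflection principle, with probability $1-O(n^{-2})$ the oscillation of $\sqrt{\lambda_n}\,\alpha_m$ over intervals of length $w=\rho_k/N_k$ is at most

$$C\big\{n^{-1/2}\log n+\sqrt{w\log n}\big\}\le C\{n^{-1/2}\log n+\sqrt n\,w\}.$$

The same bound therefore holds for $\sup|Z_n-Z^{(k)}|$. Altogether, with $C$ independent of $\epsilon$,

$$\sup_I|Z_n-W^{(k)}|\le(C\epsilon+o(1))\,\rho_k\beta_k\quad\text{a.s.}\tag{17}$$

We next distinguish $W^{(k)}$ from $W_n$. Fix a smooth probability density $\chi$ supported in $I$, and define

$$\mathcal L_j(f)=2\rho_j^{-1}\int\chi(t)f(t)\cos(2\pi N_jt)\,dt.$$

For a bridge $B$, a nondecreasing $T:[0,1]\to[0,1]$, an integrable $q$ and a uniform variable $U$,

$$\operatorname{var}\int q(t)B(T(t))\,dt=\operatorname{var}\int q(t)1(U\le T(t))\,dt\le4\sup_t\Big|\int_0^tq\Big|^2.$$

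Integration by parts shows that $\int_0^t\chi(s)\cos(2\pi\nu s)\,ds=O(1/\nu)$, uniformly in $t$. Also, $2r(t)\cos(2\pi N_jt)$ equals $\rho_j$ plus a cosine series with frequencies at least $N_j/2$ and coefficients of total size at most 3. Hence

$$\Big\|\mathcal L_j(W_n)-\int\chi B_2\Big\|_2=O\big(1/(\rho_jN_j)\big),\qquad j=k-1,k.$$

The same bounds hold for $\mathcal L_{k-1}(W^{(k)})-\int\chi B_2^{(k)}$ and for $\mathcal L_k(W^{(k)})$, because the slope of $R^{(k)}$ contains the frequency $N_{k-1}$ but not $N_k$. These bounds are summable in $k$, so

$$(\mathcal L_{k-1}-\mathcal L_k)(W^{(k)}-W_n)=\int\chi B_2^{(k)}+o(1)\quad\text{a.s.}$$

The functional $\mathcal L_{k-1}-\mathcal L_k$ has norm at most $4/\rho_k$. By (4), and by (13) for the identity curve, $\int\chi B_2^{(k)}=\Sigma_k/\sqrt{n_k}+o(1)$ a.s. Here $\Sigma_k=\sum_{j\le n_k}y(V_j)$, where $y$ is bounded and centered, with a variance $\tau^2>0$ that depends only on $\chi$. With (17), this yields

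$$4\Delta_{n_k}(I)/\rho_k\ge|\Sigma_k|/\sqrt{n_k}-(C\epsilon+o(1))\beta_k\quad\text{a.s.}\tag{18}$$

For large $k$, the events $\{\Sigma_k-\Sigma_{k-1}>\tau\beta_k\sqrt{n_k-n_{k-1}}\}$ are independent. By the Berry–Esseen theorem their probabilities are $1-\Phi(\beta_k)+O(n_k^{-1/2})$, which are not summable. Since $n_k-n_{k-1}\ge n_k/4$ eventually, the Borel–Cantelli lemma gives

$$\limsup_k|\Sigma_k|/(\beta_k\sqrt{n_k})\ge\tau/4\quad\text{a.s.}$$

Choose $\epsilon$ so that $C\epsilon<\tau/8$ in (18). Concavity gives $\omega(\beta_k/\sqrt{n_k})\le\rho_k/\epsilon$, and therefore

$$\limsup_{k\to\infty}\frac{\Delta_{n_k}(I)}{\beta_k\,\omega(\beta_k/\sqrt{n_k})}>0\quad\text{a.s.}\tag{19}$$

As $\beta_k\to\infty$, the first assertion follows.

For the assertion in probability, repeat the derivation of (18) with $\beta_k=1$, using $\sqrt n\,\delta=O_p(1)$. It then holds with $o_p(1)$ in place of $o(1)$. By the central limit theorem, $P\{\Delta_{n_k}(I)\ge\tau\rho_k/32\}$ stays bounded away from zero, while $\omega(n_k^{-1/2})\le\rho_k/\epsilon$.

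Finally, if $\omega(h)=h^\alpha$, we may take $N_k=2^{(k+k_0)^2}$ with $k_0$ large. With $\beta_k=(\log k)^{1/2}$ we have $\log\log n_k\sim2\beta_k^2$, and (19) gives the last assertion. □

REMARK. For slopes that are Hölder of order $\alpha<1$, the bound (8) is $O(n^{-\alpha/2}(\log\log n)^{(1+\alpha)/2})$. It is thus sharp over this class, including the iterated logarithm.

With $m=n$, the distributions in Theorem 4.1 satisfy all the hypotheses of Theorem 2.2 of Hsieh and Turnbull (1996). Since $\omega$ may tend to zero arbitrarily slowly, those hypotheses imply no rate of approximation. Their stated rate needs an additional smoothness assumption, and by (8) a locally Lipschitz slope is more than enough.
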